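# Split Federated Learning with Unequal Sensing and Links: The Exact Minimum Client-Side Aggregation Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL) over unmanned aerial vehicles (UAVs), the server-side model is averaged in every round and the client-side models every $I$ rounds. Existing convergence bounds improve as $I$ decreases, which suggests that only communication cost limits the aggregation frequency. We show that there is a second limit. When downlinks are unequally reliable, or the server compensates for unequal sensing probabilities, the two halves of the model weight the UAVs differently. Training can then diverge because it aggregates too often. For $\mu$-strongly convex losses and learning rate $\eta$, we prove that the minimum safe interval is $(1+o(1))\ln K/(2\eta\mu q_{\min})$ as $\eta\mu\to0$. Here $\ln K$ is a Rényi divergence that measures the mismatch, and $q_{\min}$ is the smallest update rate. Fixed smooth losses in three variables show that the constant is sharp. Quadratic losses have a strictly smaller threshold, which we also determine exactly. Finally, we derive the smallest change of aggregation weights that meets a prescribed stability margin.

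**Index Terms.** Split federated learning, unmanned aerial vehicle (UAV), aggregation frequency, stability.

## I. Introduction

Low-altitude wireless networks allow UAVs to collect data and train a shared model in flight. Since a UAV can rarely afford to train a whole network, SFL [2] keeps the first layers on board and moves the others to an edge server. In the SFLSC3 framework of Hou *et al.* [1], each UAV senses its target with a position-dependent probability, and the client-side models are aggregated every $I$ rounds.

The design in [1] rests on a convergence bound that grows with $I^2$, so the choice $I=1$ is rejected only because of its delay. The design also requires equal sensing probabilities and assumes that every activation gradient reaches its UAV. Both conditions are difficult to maintain in flight.

This raises a question about the interval itself. *Once these conditions are dropped, can the client-side models be aggregated too often, even if communication is free? If so, how long must the system wait between aggregations?*

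### A. Related Works

Convergence bounds for SFL were given by Lin *et al.* [4] and Han *et al.* [5]. Wei *et al.* [6] added upload, download and aggregation failures, corrected each by its known probability, and concluded that more frequent aggregation improves convergence. Zhao *et al.* [7] recently covered time-varying split points. The protocols in [1], [4], [6], [7] weight the clients identically in both halves, in expectation, and their bounds put no lower limit on $I$. In unsplit federated learning, unequal amounts of local work change the objective being minimized [8].

Coordinate-dependent weights are known to cause divergence in matrix multisplitting [9], as does biased compression in distributed gradient descent [10]. It is also classical that enough inner iterations make a two-stage linear solver converge [11]. These results do not determine the interval that SFL needs.

Our sufficient condition follows the dwell-time argument for impulsive systems [12], and the main work is to prove it sharp. For this we borrow two ideas: many small projections can rotate a vector almost without loss [13], and a convex function can present prescribed curvatures along a trajectory [14]. A gap between quadratic and general convex losses is also known for the heavy-ball method [15].

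### B. Contributions

- We establish, to our knowledge, the first lower limit on the aggregation interval of SFL, with its exact leading constant. The sufficient condition is non-asymptotic and holds for the stochastic algorithm.
- We determine the exact threshold for quadratic losses and show that it is strictly smaller. A single two-variable problem diverges almost surely at every interval up to any given fraction of this threshold.
- We obtain closed-form aggregation weights that make a prescribed interval safe.

Section II describes the model, and Section III states the results. Section IV treats the design problem, Section V works through an example, and Section VI concludes.

## II. System Model

There are $M\ge2$ UAVs. The model $w=(s,c)$ has a server-side part $s$ and a client-side part $c$. UAV $m$ holds a copy $c_m$ and has the loss $\mathcal L_m(w)=\mathbb E\,l_m(w;\xi_m)$.

### A. Split Federated Learning Model

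All copies start from the same value. Round $t$ has the following steps.

*1) Data sensing:* A mini-batch $\xi_m^t$ defines the gradient $(g_{m,s}^t,g_{m,c}^t)=\nabla l_m(s^t,c_m^t;\xi_m^t)$. If sensing fails, this gradient receives weight zero below.

*2) Server-side updating:* With random weights $\omega_m^t\ge0$,
$$s^{t+1}=s^t-\eta\sum_{m=1}^M\omega_m^tg_{m,s}^t.\tag{1}$$

*3) Client-side updating:* With $\alpha_m^t\in\{0,1\}$ indicating that UAV $m$ obtains its gradient,
$$c_m^{t+1}=c_m^t-\eta\alpha_m^tg_{m,c}^t.\tag{2}$$

*4) Client-side aggregation:* After each cycle of $I$ rounds, every $c_m$ is replaced by $\sum_ja_jc_j$, where $a_j>0$ and $\sum_ja_j=1$. The model after $n$ cycles is $w^{nI}$.

Let $p_m=\mathbb E\,\omega_m^t>0$, $q_m=\mathbb E\,\alpha_m^t>0$ and $r_m=p_m/q_m$. The update rate of the server is $q_0=\sum_mp_m$, and $q_{\min},q_{\max}$ are the extremes of $q_0,\dots,q_M$. We define the *mismatch*
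$$K=\Big(\sum_{m=1}^Mr_m\Big)\Big(\sum_{m=1}^M\frac{a_m^2}{r_m}\Big).\tag{3}$$
Thus $\ln K$ is the order-two Rényi divergence of $a$ from $\hat r=r/\sum_mr_m$. We have $K\ge1$, with equality exactly when $a=\hat r$.

### B. Sensing and Communication Model

Let $\chi_m$ be independent sensing indicators with means $q_{s,m}$, and let $a_m=1/M$. The model includes the following cases. In each case except (ii), $\alpha_m=\chi_m$.

| Case | $\omega_m$ | $r_m$ |
|---|---|---|
| (i) SFLSC3 as stated in [1] | $\chi_m/M$ | $1/M$ |
| (ii) SFLSC3, but the downlink succeeds independently with probability $q_{c,m}$ | $\chi_m/M$ | $1/(Mq_{c,m})$ |
| (iii) The server averages over successful UAVs, as in [3] | $\chi_m/\max\{1,\sum_j\chi_j\}$ | $\int_0^1\prod_{j\ne m}(1-q_{s,j}y)\,dy$ |
| (iv) The server uses inverse-probability weights | $\chi_m/(Mq_{s,m})$ | $1/(Mq_{s,m})$ |

Case (i) always has $K=1$. Case (ii) has $K>1$ whenever the links differ, even under equal sensing probabilities. Cases (iii) and (iv) have $K>1$ whenever the sensing probabilities differ. For (iii), this holds because $r_m-r_j$ is a positive multiple of $q_{s,m}-q_{s,j}$.

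## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1.** *Each $l_m(\cdot;\xi)$ is $\mu$-strongly convex and $\beta$-smooth, with $\mu>0$.*

**Assumption 2.** *The pairs $(\alpha^t,\omega^t)$ are i.i.d. over rounds and independent of the mini-batches, which are also i.i.d. over rounds. For some $\Omega\ge1$, we have $\sum_m\omega_m^t\le\Omega$ and $\eta\Omega\beta\le1$.*

In cases (i)–(iii), one may take $\Omega=1$. We call training *stable* if, for any two runs with the same random outcomes, $\mathbb E\|w^{nI}-\tilde w^{nI}\|^2$ tends to zero geometrically. Stable runs also merge almost surely.

Write the full state as $x=(x_0,\dots,x_M)=(s,c_1,\dots,c_M)$, and set
$$\langle x,y\rangle_r=\langle x_0,y_0\rangle+\sum_{m=1}^Mr_m\langle x_m,y_m\rangle .$$
Let $\Pi$ be the aggregation map and let $D=\mathrm{diag}(q_0,\dots,q_M)$. For scalar $s$ and $c$, we use the coordinate vectors $e_0,\dots,e_M$ and
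$$\mathbf 1=(0,1,\dots,1),\qquad f=(0,a_1/r_1,\dots,a_M/r_M).$$
Then $\Pi x=x_0e_0+\langle f,x\rangle_r\mathbf 1$, $\langle f,\mathbf 1\rangle_r=1$ and $\|f\|_r\|\mathbf 1\|_r=\sqrt K$.

### B. Convergence Analysis

The first two lemmas bound the contraction in one round and the expansion in one aggregation.

**Lemma 1.** *Let $\Delta$ and $\Delta'$ be the differences between two runs before and after steps (1)–(2). Conditionally on the past,*
$$\mathbb E\|\Delta'\|_r^2\le(1-\gamma)\|\Delta\|_r^2,\qquad\gamma=\eta\mu q_{\min}(2-\eta\Omega\mu).$$

*Proof.* See APPENDIX A. ∎

**Lemma 2.** *For every $x$, $\|\Pi x\|_r^2\le K\|x\|_r^2$.*

*Proof.* By Cauchy–Schwarz, $\|\sum_ma_mx_m\|^2\le(\sum_ma_m^2/r_m)\sum_mr_m\|x_m\|^2$. Multiply by $\sum_mr_m$ and add $\|x_0\|^2\le K\|x_0\|^2$. ∎

The worst directions for these two bounds differ, and each UAV's loss involves only its own pair $(s,c_m)$. Nevertheless, both bounds can be approached in the same cycle.

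**Lemma 3.** *Let $\tau>0$ and $\varrho<\sqrt Ke^{-\mu q_{\min}\tau}$. There are finitely many UAV indices $m_k$, vectors $\nu_k\in\mathbb R^2$ with $\nu_{k,s}\nu_{k,c}\le0$, and continuous functions $\varphi_k\ge0$ supported in $(0,\tau)$, such that the solution of*
$$\dot x=-\mu Dx-\sum_k\varphi_k(t)G_kx,\qquad x(0)=\mathbf 1,\tag{4}$$
*satisfies $\langle f,x(\tau)\rangle_r>\varrho$. Here*
$$G_kx=(\nu_{k,s}x_0+\nu_{k,c}x_{m_k})\,(p_{m_k}\nu_{k,s}e_0+q_{m_k}\nu_{k,c}e_{m_k}).$$

*Proof.* See APPENDIX B. ∎

The next lemma gives explicit divergent instances. Take $B>0$ and a vector $u\in\mathbb R^{M+1}$ with positive entries and $\|u\|_r=1$. Write $u=u_0e_0+\sqrt{1-u_0^2}\,v$, and put $\vartheta=\langle f,v\rangle_r\langle\mathbf 1,v\rangle_r$. Consider the deterministic losses
$$\mathcal L_m(s,c)=\frac\mu2(s^2+c^2)+\frac B{2q_m}\Big(c-\frac{u_m}{u_0}s\Big)^2.\tag{5}$$
They are all minimized at the origin, and $\beta=\mu+B\max_m(1+u_m^2/u_0^2)/q_m$.

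**Lemma 4.** *For the losses (5), let $T$ be the matrix with $\mathbb Ew^{(n+1)I}=T\,\mathbb Ew^{nI}$. If $\theta\ge0$ and*
$$(\mu q_{\max}+\theta)\Big(\eta I+\frac1B\Big)<(1-u_0^2)\Big(1-\frac1\vartheta\Big),\tag{6}$$
*then the spectral radius $\rho(T)$ exceeds $e^{\theta\eta I}$.*

*Proof.* See APPENDIX C. ∎

The main results concern the threshold
$$\tau^*=\frac{\ln K}{2\mu q_{\min}}.\tag{7}$$

**Theorem 1.** *Under Assumptions 1–2, any two runs with the same random outcomes satisfy*
$$\mathbb E\|x^{nI}-\tilde x^{nI}\|_r^2\le\big(K(1-\gamma)^I\big)^n\|x^0-\tilde x^0\|_r^2 .$$
*In particular, training is stable whenever $\eta I(1-\eta\Omega\mu/2)>\tau^*$.*

*Proof.* In each cycle, apply Lemma 1 $I$ times and Lemma 2 once. The stated condition is $\gamma I>\ln K$. ∎

**Theorem 2.** *For every $\tau\in(0,\tau^*)$, there are fixed deterministic losses on $\mathbb R^3$, satisfying Assumption 1 for some $\beta$, and constants $\delta,\eta_0,d_0>0$ with the following properties.*

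*(a) One line $\mathcal Z$ contains the minimizer of every weighted average of the losses. The run started at the origin stays on $\mathcal Z$.*

*(b) If $\eta\le\eta_0$ and $|\eta I-\tau|\le\delta$, there are initial models arbitrarily close to the origin for which*
$$\limsup_{n\to\infty}\,\mathrm{dist}(w^{nI},\mathcal Z)\ge d_0\quad\text{almost surely}.$$

*Proof.* See APPENDIX D. ∎

The proof uses client drift as a clock, which lets a fixed loss reproduce the time-varying curvature in (4). Quadratic losses cannot do this. Their threshold is
$$\tau_Q=\frac1\mu\max_{u\ge0,\ \|u\|_r=1}\frac{\ln\langle u,\Pi u\rangle_r}{\langle u,Du\rangle_r},\qquad u\in\mathbb R^{M+1}.\tag{8}$$

**Theorem 3.** *Let $K>1$. Then*
$$0<\frac1{\mu q_{\max}}\ln\frac{1+\sqrt K}2\le\tau_Q\le\frac1{\mu q_{\min}}\ln\frac{1+\sqrt K}2<\tau^*.\tag{9}$$

*(a) If $\eta I>\tau_Q$, then for all quadratic losses satisfying Assumptions 1–2, in any dimension, $\mathbb Ew^{nI}$ converges geometrically to a limit independent of the initial model.*

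*(b) For every $\tau_1\in(0,\tau_Q)$, there are one instance of (5) and an $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $1\le I\le\tau_1/\eta$, every run with positive initial coordinates diverges geometrically, both in mean and almost surely.*

*Proof.* See APPENDIX E. ∎

Together, the three theorems identify the minimum interval.

**Corollary 1.** *Let $K>1$, $\kappa=\beta/\mu$ and $\eta=1/(\Omega\beta)$, and define*
$$I^*=\frac{\Omega\,\kappa\ln K}{2q_{\min}}.\tag{10}$$
*For every $\varepsilon\in(0,1)$ and all sufficiently large $\kappa$, every instance is stable when $I\ge(1+\varepsilon)I^*$. For each $1\le I\le(1-\varepsilon)I^*$, some instance is not stable.*

*Proof.* Since $I^*=\tau^*/\eta$ and $\eta\Omega\mu=1/\kappa$, the first claim follows from Theorem 1. For the second, Theorem 3(b) covers $\eta I\le\tau_Q/2$. Finitely many of the neighborhoods in Theorem 2 cover $[\tau_Q/2,(1-\varepsilon)\tau^*]$. For large $\kappa$, these finitely many instances are all $\beta$-smooth, and $\eta$ is below each of their values of $\eta_0$. ∎

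Above the threshold, we also obtain an error bound under noise and heterogeneity.

**Corollary 2.** *Suppose that at some model $w^*$, with full state $x^*$, each $\|\nabla\mathcal L_m(w^*)\|\le\Lambda$ and each mini-batch gradient has variance at most $\sigma^2/b$. Let $2\eta\Omega\beta\le1$ and $\varepsilon\in(0,1]$, and suppose*
$$\varrho=K\big[1-\eta\mu q_{\min}(2-\varepsilon-2\eta\Omega\mu)\big]^I<1 .$$
*Then*
$$\mathbb E\|x^{nI}-x^*\|_r^2\le\varrho^n\|x^0-x^*\|_r^2+\frac{Kq_0\eta I}{1-\varrho}\Big[\frac{\Lambda^2}{\varepsilon\mu}+2\eta\Omega\Big(\Lambda^2+\frac{\sigma^2}b\Big)\Big].$$

*Proof.* See APPENDIX A. ∎

## IV. Problem Formulation and Solution Algorithm

Suppose that a delay optimization such as that of [1] has fixed $I$ and the UAV positions. Choose $\bar K\in[1,e^{\gamma I})$. We seek the weights closest to the nominal weights $a^0$ whose mismatch is at most $\bar K$:
$$\mathcal P1:\quad\min_a\ \sum_m\frac{(a_m-a_m^0)^2}{\hat r_m}\quad\text{s.t.}\quad K(a)\le\bar K,\quad a_m>0,\quad\sum_ma_m=1 .$$
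By Theorem 1, every feasible choice is stable.

On the simplex, $K(a)=1+\sum_m(a_m-\hat r_m)^2/\hat r_m$. Hence $\mathcal P1$ is a projection onto a ball centered at $\hat r$. Its solution is $a^0$ if $K(a^0)\le\bar K$, and otherwise
$$a^*=\hat r+\sqrt{\frac{\bar K-1}{K(a^0)-1}}\,(a^0-\hat r).\tag{11}$$
This is a convex combination of $\hat r$ and $a^0$, so it meets the remaining constraints.

The choice $a=\hat r$ is stable at every interval. By Theorem 3, no other choice has this property for all losses. Moreover, $r_m$ is the limit of the ratio of counters $\sum_t\omega_m^t/\sum_t\alpha_m^t$, so it can be estimated without a channel model.

## V. Worked Example and Discussions

### A. Settings

All numbers here are evaluated from the formulas above, without simulation. Consider case (ii) with two UAVs that always sense their targets and whose downlinks succeed with probabilities $0.8$ and $0.2$. Then $r=(5/8,5/2)$, $K=25/16$, $q_{\min}=0.2$ and $q_{\max}=1$.

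Taking $\mu=1$, $B=80$ and $u\propto(1,2,1)$ in (5) gives
$$\mathcal L_1=\tfrac12(s^2+c^2)+50(c-2s)^2,\qquad\mathcal L_2=\tfrac12(s^2+c^2)+200(c-s)^2 .$$
Here $\beta=801$, $u_0^2=1/6$ and $\vartheta=9/8$. Let $\eta=10^{-3}$.

### B. Analysis

With $\theta=0$, condition (6) reads $\eta I+1/80<5/54$. Hence the mean model diverges for **every $I\le80$**. At $I=1$, this can be checked directly from
$$T=\mathrm{Id}-\eta\begin{pmatrix}401&-300\\-120&80.5\end{pmatrix},$$
since the displayed matrix has negative determinant. In contrast, Theorem 1 gives convergence to the common minimizer for **every $I\ge1117$**.

Lowering the learning rate can also destroy convergence. At $I=1117$, changing $\eta$ to $7\times10^{-5}$ makes (6) hold again.

The effect is caused by the split. Without a server-side model, Lemma 1 would hold with any weights in the norm, and the weights $a$ would make aggregation nonexpansive. The shared server-side model is what calls for the weights $r$.

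The results have three limitations. They concern strongly convex losses. The constant in (10) is exact as $\kappa\to\infty$, while at a given finite $\kappa$ Theorem 1 and Lemma 4 leave a gap. Finally, a long interval restores stability but does not remove the bias due to client drift.

## VI. Conclusion

When the two halves of a split model weight the UAVs differently, stability imposes a minimum client-side aggregation interval. We determined its exact leading constant for strongly convex losses, and the smaller exact threshold for quadratic losses. At the learning rate $1/(\Omega\beta)$, the interval grows linearly with the condition number. Matching the aggregation weights to the ratios $p_m/q_m$ removes the restriction.

## APPENDIX A

*1) Proof of Lemma 1:* Condition on the past and on the current mini-batches. Put $y_m=(\Delta_0,\Delta_m)$, and let $d_m$ be the difference between the two gradients of UAV $m$. We have $\|\sum_m\omega_md_{m,s}\|^2\le\Omega\sum_m\omega_m\|d_{m,s}\|^2$ and $r_mq_m=p_m$. Expanding (1)–(2) therefore gives
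$$\mathbb E\|\Delta'\|_r^2\le\|\Delta\|_r^2-\eta\sum_mp_m\big(2\langle d_m,y_m\rangle-\eta\Omega\|d_m\|^2\big).\tag{12}$$
A gradient step of size $h\le1/\beta$ is $(1-h\mu)$-Lipschitz. Equivalently,
$$2\langle d_m,y_m\rangle-h\|d_m\|^2\ge\mu(2-h\mu)\|y_m\|^2.\tag{13}$$
Take $h=\eta\Omega$ and use $\sum_mp_m\|y_m\|^2=\langle\Delta,D\Delta\rangle_r\ge q_{\min}\|\Delta\|_r^2$.

*2) Proof of Corollary 2:* Inequality (12) also holds for $\Delta=x-x^*$, with $g_m$ in place of $d_m$. Write $g_m=d_m+\nabla l_m(w^*;\xi_m)$. Use $\|g_m\|^2\le2\|d_m\|^2+2\|\nabla l_m(w^*;\xi_m)\|^2$, inequality (13) with $h=2\eta\Omega$, and
$$2|\langle\nabla\mathcal L_m(w^*),y_m\rangle|\le\varepsilon\mu\|y_m\|^2+\Lambda^2/(\varepsilon\mu).$$
After averaging over mini-batches, each round multiplies the bound by $1-\eta\mu q_{\min}(2-\varepsilon-2\eta\Omega\mu)$ and adds at most $q_0\eta[\Lambda^2/(\varepsilon\mu)+2\eta\Omega(\Lambda^2+\sigma^2/b)]$. Apply Lemma 2 after every $I$ rounds and sum the geometric series.

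## APPENDIX B

*1) Steering by projections:* For $\nu\ne0$ with $\nu_s\nu_c\le0$, call the $r$-orthogonal projection onto $\{\nu_sx_0+\nu_cx_m=0\}$ *admissible*. We claim that for any nonnegative unit vectors $y,y'$, a finite product of admissible projections maps $y$ arbitrarily close to $y'$.

Work in the orthonormal coordinates $x_0,\sqrt{r_m}x_m$. For $m=1,\dots,M$, rotate the $(0,m)$ component within its nonnegative quadrant until $x_m=0$. This takes $y$ to $e_0$. Reversing the same procedure for $y'$ takes $e_0$ to $y'$.

Replace each rotation, of angle $\phi\le\pi/2$, by projections onto $J$ equally spaced lines in that quadrant, leaving the other coordinates unchanged. These projections are admissible. On the vector being rotated, they reproduce the rotation except that the planar component is multiplied by $\cos^J(\phi/J)$, which tends to one. Projections are nonexpansive, so the errors of the at most $2M$ rotations at most add. This proves the claim.

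Choose $j$ with $q_j=q_{\min}$. Take one sequence of projections from $\mathbf 1/\|\mathbf 1\|_r$ to $e_j/\|e_j\|_r$, and a second from $e_j/\|e_j\|_r$ to $f/\|f\|_r$. Call their products $P_1$ and $P_2$. Then $\langle f,P_2e^{-\mu\tau D}P_1\mathbf 1\rangle_r$ can be made arbitrarily close to
$$\|f\|_r\|\mathbf 1\|_re^{-\mu q_{\min}\tau}=\sqrt Ke^{-\mu q_{\min}\tau}.$$
Fix the sequences so that it exceeds $\varrho$.

*2) Realizing the projections:* Let $(m_k,\nu_k)$ describe the $k$-th projection. Then
$$G_kx=p_{m_k}\langle n_k,x\rangle_rn_k,\qquad n_k=\nu_{k,s}e_0+(\nu_{k,c}/r_{m_k})e_{m_k}.$$
Hence $e^{-BG_k}$ tends to that projection as $B\to\infty$.

Let the $\varphi_k$ be continuous bumps of integral $B$ with disjoint, ordered supports. Place the first sequence in $(0,\delta')$ and the second in $(\tau-\delta',\tau)$. All propagators are $r$-nonexpansive, so omitting $\mu D$ on these two intervals changes the propagator of (4) by $O(\delta')$. Taking $B$ large and then $\delta'$ small proves Lemma 3.

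## APPENDIX C

For quadratic losses with Hessians $H_m$, the linear part of one round of the mean dynamics is $\mathrm{Id}-\eta A$. The operator $A$ is $r$-self-adjoint, with
$$\langle x,Ax\rangle_r=\sum_mp_m\langle(x_0,x_m),H_m(x_0,x_m)\rangle,\qquad\mu D\preceq A\preceq\beta D\preceq\Omega\beta\,\mathrm{Id}.\tag{14}$$

For (5), we have $A=\mu D+BG$, where $\langle x,Gx\rangle_r=\sum_mr_m(x_m-u_mx_0/u_0)^2$. The operator $G$ has three eigenvalues:

- $0$ on $u$;
- $1$ on the orthogonal complement of $\mathrm{span}(e_0,v)$;
- $u_0^{-2}$ on the direction in $\mathrm{span}(e_0,v)$ orthogonal to $u$.

With $U=(\mathrm{Id}-\eta A)^I$,
$$T=\begin{pmatrix}\langle e_0,Ue_0\rangle_r&\langle e_0,U\mathbf 1\rangle_r\\\langle f,Ue_0\rangle_r&\langle f,U\mathbf 1\rangle_r\end{pmatrix}.\tag{15}$$

Let $A'=\mu q_{\max}\mathrm{Id}+BG$, and define $T'$ from $A'$ in the same way. Since $BG\preceq(\beta-\mu)D$, we have $A'\preceq\Omega\beta\,\mathrm{Id}$. The off-diagonal entries of $G$ are nonpositive. Hence $\mathrm{Id}-\eta A\ge\mathrm{Id}-\eta A'\ge0$ entrywise, and $\rho(T)\ge\rho(T')$.

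Put $\tau=\eta I$ and $Q=\mathrm{Id}-e^{-\theta\tau}(\mathrm{Id}-\eta A')^I$. On the three eigenspaces above, $Q$ has eigenvalues
$$0\le\psi_0\le(\mu q_{\max}+\theta)\tau,\qquad\psi_1\ge1-e^{-B\tau}\ge\frac{B\tau}{1+B\tau},\qquad\psi_2>0 .$$
The matrix $\mathrm{Id}-e^{-\theta\tau}T'$ is (15) with $Q$ in place of $U$. Let $Q_{00},Q_{0v},Q_{vv}$ be the entries of $Q$ on the orthonormal pair $e_0,v$. The off-diagonal entries of that matrix have product $\vartheta Q_{0v}^2$, and its last entry is $\vartheta Q_{vv}+(1-\vartheta)\psi_1$.

We have $Q_{00}Q_{vv}-Q_{0v}^2=\psi_0\psi_2$ and $Q_{00}\ge(1-u_0^2)\psi_2$. Also, (6) forces $\vartheta>1$. Therefore
$$\det(\mathrm{Id}-e^{-\theta\tau}T')=\vartheta\psi_0\psi_2-(\vartheta-1)\psi_1Q_{00}\le\psi_2\big[\vartheta\psi_0-(\vartheta-1)(1-u_0^2)\psi_1\big].$$
This is negative by (6). Thus $T'$ has a real eigenvalue larger than $e^{\theta\tau}$, which proves Lemma 4.

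## APPENDIX D

Since $\tau<\tau^*$, we can apply Lemma 3 with some $\varrho>1$.

*1) The losses:* The model is $(s,c,z)$, with $c$ and $z$ on the client side. Since $M\ge2$, there are nonzero numbers $\zeta_m$ with $\sum_ma_m\zeta_m(1-e^{-\mu q_m\tau})=0$. The nominal clocks $\bar z_m(t)=\zeta_m(1-e^{-\mu q_mt})$ are strictly monotone, and their weighted average at time $\tau$ is zero.

Choose convex $C^2$ functions $h_k$ with $h_k''(\bar z_{m_k}(t))=\varphi_k(t)$ for $t\in[0,\tau]$, and $h_k''=0$ elsewhere. Each $h_k'$ is bounded, and each $h_k''$ is uniformly continuous. For $\epsilon\in(0,1]$ and $y_k=\nu_{k,s}s+\nu_{k,c}c$, define
$$\mathcal L_m=\frac\mu2\big[s^2+c^2+(z-\zeta_m)^2\big]+\frac{\epsilon^2}2\sum_{k:\,m_k=m}\Big[h_k\Big(z+\frac{y_k}\epsilon\Big)+h_k\Big(z-\frac{y_k}\epsilon\Big)\Big].$$
These losses are $\mu$-strongly convex. They are $\beta$-smooth with $\beta=\mu+\sum_k(1+\|\nu_k\|^2)\max\varphi_k$, which does not depend on $\epsilon$. They are even in $(s,c)$, so part (a) holds with $\mathcal Z=\{s=c=0\}$.

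Differentiation gives
$$\nabla_{(s,c)}\mathcal L_m=\mu(s,c)+\sum_{k:\,m_k=m}\hat\varphi_ky_k\nu_k,\qquad\hat\varphi_k=\frac12\int_{-1}^1h_k''\Big(z+\frac{\lambda y_k}\epsilon\Big)d\lambda,\tag{16}$$
and $\partial_z\mathcal L_m=\mu(z-\zeta_m)+O(\epsilon^2)$, uniformly on $\mathbb R^3$.

*2) A bound for every cycle:* Start from $(0,c^0,0)$ with any $c^0>0$. Assume $\eta\Omega\beta\le1/2$, $\eta\le\delta$ and $|\eta I-\tau|\le\delta\le\tau$.

By (16), the vector $x=(s,c_1,\dots,c_M)$ obeys $x^{t+1}=(\mathrm{Id}-\eta A^t)x^t$ between aggregations. Here $A^t$ is $\mu D+\sum_k\varphi_kG_k$ with $p_m,q_m,q_0,\varphi_k$ replaced by $\omega_m^t,\alpha_m^t,\sum_m\omega_m^t,\hat\varphi_k$.

Because $\nu_{k,s}\nu_{k,c}\le0$, the matrix $\mathrm{Id}-\eta A^t$ is nonnegative. Its diagonal entries are at least $1-\eta\Omega\beta$. Hence $x^t\ge0$, and
$$c^{(n+1)I}\ge F_nc^{nI},\qquad F_n=\Big\langle f,\prod_t(\mathrm{Id}-\eta A^t)\mathbf 1\Big\rangle_r\ge(1-\eta\Omega\beta)^I\ge\varrho_0,\tag{17}$$
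where the product is time-ordered over cycle $n$ and $\varrho_0=e^{-4\Omega\beta\tau}$.

Each clock update is a convex combination of $z_m$ and $\zeta_m+O(\epsilon^2)$. Thus all clocks stay in $[-Z,Z]$ for a constant $Z$ independent of $\epsilon$ and $\eta$.

*3) A bound for most cycles:* Call a cycle *good* if all partial sums of $\eta(\alpha_m^t-q_m)$ and $\eta(\omega_m^t-p_m)$ from its start have absolute value at most $\delta$. Cycles are good independently. By Kolmogorov's inequality, each is good with probability $1-O(\eta/\delta^2)$.

Below, $o(1)$ refers to $\epsilon,\delta\to0$, uniformly in $\eta$, $I$, $n$ and $c^0$. In a good cycle, for any fixed continuous $\Phi$ on $[0,2\tau]$,
$$\max_{J\le I}\Big|\eta\sum_{j<J}(\alpha_m^{nI+j}-q_m)\Phi(\eta j)\Big|=o(1),\tag{18}$$
and likewise for $\omega_m$. This follows by approximating $\Phi$ uniformly by step functions.

Apply (18) to the coefficient of $\alpha_m$ in the clock recursion, evaluated along the solution of $\dot z_m=-\mu q_m(z_m-\zeta_m)$. The discrete Gronwall inequality gives, before aggregation,
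$$z_m^{nI+j}=\bar z_m(\eta j)+e^{-\mu q_m\eta j}z^{nI}+o(1).$$
After aggregation, therefore, $|z^{(n+1)I}|\le e^{-\mu q_{\min}\tau}|z^{nI}|+o(1)$.

Call a cycle *regular* if it and its $n_1$ predecessors are good. Throughout a regular cycle, every clock is within $Ze^{-n_1\mu q_{\min}\tau}+o(1)$ of its nominal value.

Suppose also that $\|(s^{nI},c^{nI})\|\le\epsilon^2$. Growth within a cycle is bounded by a constant, so $y_k/\epsilon=O(\epsilon)$ throughout the cycle. By (16) and uniform continuity, $\hat\varphi_k$ in round $nI+j$ is then uniformly close to $\varphi_k(\eta j)$, provided that $n_1$ is large and $\epsilon,\delta$ are small.

Applying (18) along the solution of (4), and Gronwall's inequality again, shows that $F_n$ is as close as we wish to $\langle f,x(\tau)\rangle_r>\varrho$. Fix $n_1,\epsilon,\delta$ so that $F_n\ge\varrho$ in every such cycle.

*4) Conclusion:* By the ergodic theorem, the long-run fraction of regular cycles is almost surely $P=\Pr(\text{good})^{n_1+1}$. This tends to one as $\eta\to0$. Choose $\eta_0$ so that $P\ln\varrho+(1-P)\ln\varrho_0>0$ for all $\eta\le\eta_0$.

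If $\|(s^{nI},c^{nI})\|\le\epsilon^2$ held for all large $n$, then (17) would give $c^{nI}\to\infty$, a contradiction. This proves part (b) of Theorem 2 with $d_0=\epsilon^2$.

## APPENDIX E

*1) Proof of (9):* We have $\langle u,\Pi u\rangle_r=u_0^2+\langle f,u\rangle_r\langle\mathbf 1,u\rangle_r$. Its maximum over unit vectors is
$$\tfrac12\big(\langle f,\mathbf 1\rangle_r+\|f\|_r\|\mathbf 1\|_r\big)=\tfrac12(1+\sqrt K).$$
It is attained at the bisector of $f$ and $\mathbf 1$, which is nonnegative. Now use $q_{\min}\le\langle u,Du\rangle_r\le q_{\max}$.

*2) Proof of (a):* Let $\tau=\eta I$, and take $A$ from (14) and $U=(\mathrm{Id}-\eta A)^I$. The mean follows an affine recursion with linear part $\Pi U$, which has the same eigenvalues as $U\Pi$.

Let $U\Pi x=\lambda x$, where $\lambda\ne0$ and $x$ is a complex unit vector. Then $x$ lies in the range of the positive semidefinite operator $U$. Taking the inverse on that range gives $\langle x,\Pi x\rangle_r=\lambda\langle x,U^{-1}x\rangle_r$. The spectral theorem and Jensen's inequality yield
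$$\langle x,U^{-1}x\rangle_r\ge\langle x,e^{\tau A}x\rangle_r\ge e^{\tau\langle x,Ax\rangle_r}\ge e^{\tau\mu\langle x,Dx\rangle_r}.$$
Put $u_m=\|x_m\|$ for $0\le m\le M$. Then $|\langle x,\Pi x\rangle_r|\le\langle u,\Pi u\rangle_r$ and $\langle x,Dx\rangle_r=\langle u,Du\rangle_r$. By (8),
$$|\lambda|\le e^{-(\tau-\tau_Q)\mu\langle u,Du\rangle_r}<1 .$$

*3) Divergence in mean:* By (8) and continuity, there is a unit vector $u$ with positive entries such that $\langle u,\Pi u\rangle_re^{-\mu\tau_1\langle u,Du\rangle_r}>1$. In particular, $\vartheta>1$. Use this $u$ in (5).

Lemma 4 provides $\tau_0\in(0,\tau_1)$ and $\theta>0$ such that $\rho(T)\ge e^{\theta\tau}$ for all $\tau\le\tau_0$ and all large $B$.

As $B\to\infty$, the smallest eigenvalue of $A=\mu D+BG$ tends to $\mu\langle u,Du\rangle_r$, and its eigenvector tends to $u$. All other eigenvalues are at least $B$. Hence, uniformly for $\tau\in[\tau_0,\tau_1]$,
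$$e^{-\tau A}\to e^{-\mu\tau\langle u,Du\rangle_r}\,u\langle u,\cdot\rangle_r .$$
Substituting this limit for $U$ in (15) gives a rank-one matrix with trace $e^{-\mu\tau\langle u,Du\rangle_r}\langle u,\Pi u\rangle_r$, which exceeds one uniformly.

Fix a large $B$. As $\eta\to0$, $U-e^{-\tau A}\to0$ uniformly for $\tau\le\tau_1$. By continuity of the spectral radius, after decreasing $\theta$ we have
$$\rho(T)\ge e^{\theta\eta I}\quad\text{for all small }\eta\text{ and all }1\le I\le\tau_1/\eta.\tag{19}$$
Since $T$ is nonnegative, the mean diverges geometrically from every positive initial model.

*4) Almost sure divergence:* Let $\eta\Omega\beta\le1/2$. The constants below do not depend on $\eta$ or $I$. Every realized update matrix is nonnegative, so $x^t\ge0$.

The entries of $T-\mathrm{Id}$ are $O(\tau)$. Keeping only the terms of $U$ with one off-diagonal factor shows that $T_{12}$ and $T_{21}$ are at least a constant times $\tau$. The left Perron vector $\pi$ of $T$, normalized by $\pi_1+\pi_2=1$, satisfies
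$$(\rho(T)-T_{11})\pi_1=T_{21}\pi_2,\qquad(\rho(T)-T_{22})\pi_2=T_{12}\pi_1 .$$
Both of its entries are therefore bounded below. It follows that the entries of $\ell^j=(\mathrm{Id}-\eta A)^{I-j}(\pi_1e_0+\pi_2f)$, for $0\le j\le I$, lie between two positive constants.

Track $V=\langle\ell^j,x\rangle_r$ after $j$ rounds of the current cycle. Each round multiplies $V$ by $1+Y_t$, where $Y_t$ has conditional mean zero. Since $x\ge0$, we also have $|Y_t|\le C\eta$. Each aggregation, together with resetting $j$ to zero, multiplies $V$ by $\rho(T)$.

For small $\eta$, $\ln(1+Y_t)\ge Y_t-Y_t^2$. The strong law for bounded martingale differences and (19) now give
$$\liminf_{t\to\infty}\frac{\ln V^t}t\ge\theta\eta-C^2\eta^2>0\quad\text{almost surely},$$
which completes the proof of Theorem 3.

## References

[1] X. Hou, X. Wang, J. Wang, Z. Zhang, J. Du, J. Wang, and Y. Ren, "Split federated learning for low-altitude wireless networks: Joint sensing, communication, computation, and control co-design," arXiv:2504.01443, 2025.

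[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] Y. Tang, G. Zhu, W. Xu, M. H. Cheung, T.-M. Lok, and S. Cui, "Integrated sensing, computation, and communication for UAV-assisted federated edge learning," *IEEE Trans. Wireless Commun.*, 2025.

[4] Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung, "AdaptSFL: Adaptive split federated learning in resource-constrained edge networks," arXiv:2403.13101, 2024.

[5] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

[6] W. Wei, Z. Lin, X. Liu, H. Du, D. Niyato, and X. Chen, "Optimizing split federated learning with unstable client participation," arXiv:2509.17398, 2025.

[7] Z. Zhao, Y. Ma, T. Li, and X. Chen, "Online model splitting and layer migration for split federated learning in wireless networks," arXiv:2612.27874, 2026.

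[8] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[9] D. P. O'Leary and R. E. White, "Multi-splittings of matrices and parallel solution of linear systems," *SIAM J. Algebraic Discrete Methods*, vol. 6, 1985.

[10] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *J. Mach. Learn. Res.*, vol. 24, 2023.

[11] N. K. Nichols, "On the convergence of two-stage iterative processes for solving linear equations," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[12] J. P. Hespanha, D. Liberzon, and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, vol. 44, 2008.

[13] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'," *Phys. Rev. D*, vol. 21, 1980.

[14] H. Yuan and T. Ma, "Federated accelerated stochastic gradient descent," in *Proc. NeurIPS*, 2020.

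[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.
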